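# Generalizing trial evidence with many covariates and no correct model: Minimax rates for non-nested designs under symmetric effect modification

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that extend a randomized trial to a target population usually require a correct model for trial participation or for the outcome. With neither, and with $p$ binary covariates, no estimator based on a trial of size $n$ is uniformly consistent once $p$ exceeds a multiple of $\log n$. We study the mean squared error averaged over all ways of recoding the covariates, and of permuting them within $J$ prespecified blocks, in the outcome law. We assume ignorable participation, bounded outcomes, bounded inverse sampling weights and a cohort at least as large as the trial. The covariate distributions and the outcome law are otherwise arbitrary. We construct outcome-free weights whose averaged risk is $O(J/n)$ for every $p$, and prove that $\min(1,J/n)$ is the minimax rate whenever $J\ge 24\log n$, even if the target covariate distribution is known. In particular, averaging over recodings alone permits consistent estimation exactly when $p=o(n)$. For fixed $J$ the weights are computable in polynomial time. If the cohort is also much larger than the trial, their averaged risk exceeds that of weighting by the true sampling score by at most $o(1/n)$, uniformly in $p$. The upper bounds extend to continuous covariates under a second-moment condition on a random effect function.

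## 1 Introduction

### 1.1 Model Specification in the AIDS Clinical Trials Group Analyses

Li, Buchanan and Cole (2022) generalized two AIDS Clinical Trials Group trials to people living with HIV in the USA. Their design was non-nested: trial samples of 173 to 1,440 patients were combined with separately collected cohorts of 493 to 12,302 people, for whom only baseline covariates were used. They compared five estimators of the population average treatment effect (PATE), built from inverse probability of sampling weighting (IPSW), outcome regression, or both. They also proved that estimating the known treatment propensity score cannot increase the asymptotic variance of any of the five.

Each of these estimators needs at least one correct working model. The models in that study contained main effects and pairwise interactions, and the weights were assessed by comparing standardized mean differences with a threshold of 20%. In a simulation where both models omitted an interaction, the doubly robust estimators were biased.

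This experience raises three questions. What does a balance check guarantee when no working model is correct? How many covariates can then be accommodated? And can estimated sampling weights still be as good as the true ones?

In the worst case the answers are negative, because high-order interactions in participation can line up with those in effect modification without leaving a trace in the data. We ask what remains when the sizes of these interactions may line up but their signs are not systematically related. To formalize this, we fix an arbitrary trial population, target population and outcome law, and average the risk over recodings of the covariates in the outcome law. We may also average over permutations within $J$ blocks of similar covariates, such as comorbidity indicators or resistance mutations.

For binary covariates, under the boundedness and cohort-size conditions in the abstract, we obtain the following results.

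1. A statistic that measures balance in interactions of every order bounds the averaged error of any outcome-free weights (Proposition 1).
2. Minimizing this statistic gives averaged risk $O(J/n)$ for every $p$. No estimator has a better rate when $J\ge24\log n$, unless $J>n$, where the minimax risk is of constant order (Propositions 2 and 4). Taking $J=p$, recoding symmetry raises the number of admissible covariates from order $\log n$ to $o(n)$.
3. For fixed $J$ and a much larger cohort, the estimated weights are asymptotically no worse than the true weights, uniformly in $p$ (Proposition 3).

### 1.2 Related Literature on Adjustment for Many Covariates

Robins and Ritov (1997) showed that an unknown and unrestricted selection probability precludes uniformly consistent estimation. Table 1 summarizes later results, most of which are stated for the analogous problem in observational studies.

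**Table 1.** Restrictions under which $p$ covariates can be adjusted for.

| Restriction | Conclusion | Reference |
|---|---|---|
| None; binary covariates | Consistency requires $2^p=o(n\log n)$ | Zeng et al. (2024) |
| Hölder smoothness | Root-$n$ rate requires total smoothness at least $p/2$ | Robins et al. (2009) |
| Correct logistic score | Root-$n$ rate for $p$ up to about $n^{2/3}$ | Su et al. (2023) |
| Sparse linear outcome model | Root-$n$ rate if sparsity is $o(\sqrt n/\log p)$ | Athey et al. (2018) |
| Outcome model in a given kernel space | Root-$n$ rate | Kallus (2020); Hirshberg et al. (2019) |
| Binary covariates; risk averaged over symmetries with $J$ blocks | Risk $O(J/n)$ for all $p$, sharp for $24\log n\le J\le n$ | This article |

Our weights belong to the family of approximate balancing weights (Zubizarreta, 2015; Hirshberg and Wager, 2021), and we use the standard device of comparing them with the true weights. Ben-Michael et al. (2021) discuss the difficulty created by exponentially many interactions. Expressing the independence of two mechanisms through a random group transformation is an idea from causal discovery (Besserve et al., 2018; Janzing and Schölkopf, 2018). Suprema of kernel discrepancies, and their control through Rademacher chaos, appear in Sriperumbudur et al. (2009) and Ying and Campbell (2010).

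Good average performance under one known prior is familiar; see Kallus (2020) and Ritov et al. (2014). Here the sizes of all $2^p$ interactions are unknown and may be chosen to match the sampling score. Proposition 4 shows that this changes the attainable rate.

## 2 Notation and Assumptions

The trial provides $n$ independent observations $(Z_i,X_i,Y_i)$, where $Z_i\sim P$ is a vector of $p$ covariates, $X_i$ is a binary treatment, and $Y_i=X_iY_i^1+(1-X_i)Y_i^0$. The cohort provides $m$ independent covariate vectors from the target distribution $Q$, independently of the trial. We write $P_n$ and $Q_m$ for the empirical covariate distributions, and $\nu f=\int f\,d\nu$ for a signed measure $\nu$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1** (Randomization). *In the trial, $X$ is independent of $(Z,Y^0,Y^1)$ and equals one with known probability $r\in(0,1)$.*

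**Assumption 2** (Ignorable Trial Participation). *The conditional law $M(\cdot\mid z)$ of $(Y^0,Y^1)$ given $Z=z$ is the same in the trial and target populations.*

Let $\tau(z)$ be the mean of $Y^1-Y^0$ under $M(\cdot\mid z)$. The PATE is $\Delta=Q\tau$, and
$$U=\frac{XY}{r}-\frac{(1-X)Y}{1-r}$$
has conditional mean $\tau(Z)$. Under positivity, $\rho=dQ/dP$ exists and is proportional to the inverse of the sampling score. We posit no model for $\rho$.

Partition the covariates into $J$ blocks of sizes $p_1,\dots,p_J$, and suppose first that all covariates are binary. For $I\subseteq\{1,\dots,p\}$, define the interaction contrast $\chi_I(z)=\prod_{l\in I}(-1)^{z_l}$. We say that $I$ has type $k=(k_1,\dots,k_J)$ if it contains $k_j$ members of block $j$. Let
$$K_k(z,z')=\text{average of }\chi_I(z)\chi_I(z')\text{ over all } I \text{ of type }k. \tag{2.1}$$
This kernel is a product of one factor for each block. If block $j$ is continuous, we use instead the factor $\exp(-k_j\|z_{(j)}-z'_{(j)}\|^2)$, with $k_j\in[0,\infty)$.

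We also allow a vector $v(z)$ of working regressors, scaled so that $\|v(z)\|\le1$, and put $K_v(z,z')=v(z)^Tv(z')$. Let $\mathcal K$ consist of $K_v$ and all the $K_k$, and write
$$\|\nu\|_K^2=\iint K(z,z')\,d\nu(z)\,d\nu(z').$$

**Assumption 3** (Symmetric Effect Modification). *The outcome law $M$ is random and independent of the sampled covariates. Its distribution may depend on $P$ and $Q$. There are a number $\sigma^2$ and a finite measure $s$ on $\mathcal K$ such that, for every $z$ and every finitely supported signed measure $\nu$,*
$$\mathbb E\,\mathbb V(U\mid Z=z,M)\le\sigma^2,\qquad \mathbb E(\nu\tau)^2\le\int\|\nu\|_K^2\,ds(K). \tag{2.2}$$

The measure $s$ is unknown. We put $B=\sigma^2+s(\mathcal K)$. We say that Assumption 3 holds *exactly* if both relations in (2.2) are equalities and $s$ is carried by the kernels $K_k$. The sampling scheme and Assumptions 1 and 2 are understood conditionally on $M$.

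## 3 Estimating Population Average Treatment Effect

### 3.1 Preliminaries

Our main example of Assumption 3 places no restriction on the form of $\tau$. Let all covariates be binary, and let $G$ be the group generated by the recodings $z_l\mapsto1-z_l$ and the permutations within blocks. Take any outcome law $M$ with $|Y^0|,|Y^1|\le1$, and define $M_g(\cdot\mid z)=M(\cdot\mid gz)$ for $g\in G$.

Expand $\tau=\sum_I\tau_I\chi_I$ and draw $g$ uniformly from $G$. Averaging over recodings removes the products of distinct contrasts. Averaging over permutations then makes $I$ uniform within its type. Hence
$$\mathbb E\{\tau(gz)\tau(gz')\}=\sum_ks_kK_k(z,z'),\qquad s_k=\sum_{I\text{ of type }k}\tau_I^2 .$$
Moreover, $gz$ is uniform on $\{0,1\}^p$, so the averaged conditional variance of $U$ does not depend on $z$. Thus $M_g$ satisfies Assumption 3 exactly, with $B=\mathbb EU^2\le1/\{r(1-r)\}$. The corresponding mean squared error of an estimator $\check\Delta$ is the *averaged risk*
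$$\bar R(\check\Delta;P,Q,M)=\frac1{|G|}\sum_{g\in G}\mathbb E_{P,Q,M_g}\{\check\Delta-Q(\tau\circ g)\}^2. \tag{3.1}$$

Only the outcome law is transformed. The covariates may be arbitrarily dependent under $P$ and $Q$. When $J=p$, the group changes only the signs of the coefficients $\tau_I$, so the strongest predictors of participation may remain the strongest effect modifiers.

Assumption 3 covers two further cases. First, symmetry is needed only for what a working model omits. If $\tau=\alpha^Tv+\tau'$, where $\alpha$ is any fixed vector and $\tau'$ satisfies (2.2) with measure $s'$, then $\tau$ satisfies (2.2) with $2s'$ plus a mass $2\|\alpha\|^2$ at $K_v$. Second, for continuous covariates the assumption covers effect functions whose second-moment function is a mixture of Gaussian kernels. Examples are products of blockwise Matérn covariances with arbitrary unknown smoothness and length scales.

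### 3.2 Weighting to Balance Interactions of All Orders

For weights $\omega=(\omega_1,\dots,\omega_n)$, define
$$\widehat\Delta_\omega=\frac1n\sum_{i=1}^n\omega_iU_i,\qquad \nu_\omega=\frac1n\sum_{i=1}^n\omega_i\delta_{Z_i}-Q_m .$$
For binary covariates, $\|\nu_\omega\|_{K_k}^2$ is the squared difference in means between the weighted trial and the cohort, averaged over interactions of type $k$. Our balance statistic is
$$t(\omega)=\max\Big\{\frac1n\sum_{i=1}^n\omega_i^2,\ \ \sup_{K\in\mathcal K}\big(n\|\nu_\omega\|_K^2+\|Q_m\|_K^2\big)\Big\}. \tag{3.2}$$
The first entry measures the dispersion of the weights, and the second measures the worst imbalance over types. The term $\|Q_m\|_K^2$ is at most one and matters only for the exact comparison in Proposition 3.

Let $\widehat\omega$ minimize the convex, coercive function $t$ over $[0,\infty)^n$, with ties broken by smallest norm. The proposed estimator and its benchmark are
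$$\widehat\Delta=\widehat\Delta_{\widehat\omega},\qquad \widetilde\Delta=\frac1n\sum_{i=1}^n\rho(Z_i)U_i .$$
The benchmark is IPSW with the true sampling score. Computing $\widehat\Delta$ does not require $s$, a bound on $\rho$, or the size of the target population.

## 4 Risk Bounds and Efficiency Considerations

### 4.1 Finite-Sample Properties

Expectations and probabilities in Propositions 1 to 3 include the draw of $M$. The first result applies to any weights computed from the covariates alone. This includes weights from a misspecified logistic model that was revised after inspecting balance.

**Proposition 1.** *Under Assumptions 1 to 3, let $\omega$ be a function of the trial and cohort covariates. Then*
$$\mathbb E\{(\widehat\Delta_\omega-Q_m\tau)^2\mid\text{covariates}\}\le\frac1n\Big\{B\,t(\omega)-\int\|Q_m\|_K^2\,ds(K)\Big\}. \tag{3.3}$$
*For $0<\alpha<1$, the interval*
$$\widehat\Delta_\omega\pm\sqrt{2B/\alpha}\,\big\{\sqrt{t(\omega)/n}+\sqrt{1/m}\big\}$$
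*contains $\Delta$ with probability at least $1-\alpha$.*

Thus $n/t(\omega)$ is an effective sample size that accounts for residual imbalance. Proposition 1 does not require positivity, which enters only in bounding $t(\widehat\omega)$.

**Proposition 2.** *Suppose Assumptions 1 to 3 hold, $m\ge n$, and $\rho$ exists with $P\rho^2<\infty$. For every $p$ and all block sizes,*
$$\mathbb E\,t(\widehat\omega)\le CJ\,P\rho^2,\qquad \mathbb E(\widehat\Delta-\Delta)^2\le CB\,P\rho^2\,\frac Jn .$$

With binary covariates there are $\prod_j(p_j+1)$ types, so a union bound would introduce a dependence on $p$. We avoid it by showing in Appendix 1 that the covering numbers of $\mathcal K$ are bounded in terms of $J$ alone. Both propositions are proved in Appendix 2.

In the setting of (3.1), Markov's inequality gives a statement about fixed laws. For any $(P,Q,M)$, all but a fraction $\delta$ of the laws $M_g$ give mean squared error at most $CB\,P\rho^2J/(\delta n)$.

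### 4.2 Analytical Comparison with the True Sampling Score

**Proposition 3.** *Fix $J$ and $\Lambda\ge1$, and let $m=m_n$ satisfy $m/n\to\infty$. There is a sequence $\gamma_n\to0$, depending only on $J$, $\Lambda$ and $(m_n)$, such that*
$$\mathbb E\,t(\widehat\omega)\le P\rho^2+\gamma_n$$
*for every $p$, all block sizes, and all $P,Q$ with $\rho\le\Lambda$. If Assumptions 1 and 2 hold and Assumption 3 holds exactly, then also*
$$\mathbb E(\widehat\Delta-\Delta)^2\le\mathbb E(\widetilde\Delta-\Delta)^2+\frac{B\gamma_n}{n}.$$

Li et al. (2022) compared estimated and true treatment propensity scores within a correct model of fixed dimension. Proposition 3 gives a comparison of the same kind for the sampling score, in averaged risk, with no model and no limit on $p$.

The proof, in Appendix 3, uses the same mechanism. We show that a bounded number of strata absorbs the large eigenvalues of all the kernels simultaneously. Post-stratifying the true weights, which amounts to estimating known stratum probabilities (Rosenbaum, 1987), removes these components. The remaining imbalance concentrates around its mean, uniformly over types. The strata are needed only in the proof.

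### 4.3 Minimax Rate

Let all covariates be binary. Let $\mathcal M$ be the set of triples $(P,Q,M)$ with $\rho\le2$ and $|Y^0|,|Y^1|\le1$. Under Assumptions 1 and 2, define
$$R^*=\inf_{\check\Delta}\ \sup_{(P,Q,M)\in\mathcal M}\bar R(\check\Delta;P,Q,M),$$
where the infimum is over all estimators, including those that model the outcome.

**Proposition 4.** *There is an absolute constant $n_0$ such that the following hold for $n\ge n_0$, every $p$ and all block sizes.*

*(a) If $m\ge n$, then $R^*\le C\min(1,J/n)/\{r(1-r)\}$.*

*(b) Always $R^*\ge c/n$. If $J\ge24\log n$, then $R^*\ge c\min(1,J/n)$.*

*(c) If $p\ge24\log n$, the minimax risk over $\mathcal M$ without averaging over $G$ is at least $c$.*

*The lower bounds hold for every $m$, even when $Q$ is known.*

Part (c) is the phenomenon of Robins and Ritov (1997), included for comparison. Since $\widetilde\Delta$ has risk $O(1/n)$ throughout $\mathcal M$, part (b) identifies the cost of not knowing the sampling score. For $24\log n\le J\le n$ the cost is a factor of order $J$, and a larger cohort does not remove it. The proof is in Appendix 4.

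Averaging does not by itself rescue a misspecified parametric analysis. Let $p=3$, let $P$ be uniform, and put $\chi=\chi_{\{1,2,3\}}$, $\rho=1+\chi/2$, $Y^0=0$ and $Y^1=\pm\chi(Z)$. All main effects and pairwise interactions have equal means under $P$ and $Q$, and are orthogonal to $\chi$ under $P$. Weighting, regression and doubly robust estimators built from these terms converge to zero, whereas $\Delta=\pm1/2$.

### 4.4 Computation

For binary covariates, minimizing (3.2) is a convex program with at most $(p+1)^J+2$ quadratic constraints. The kernels $K_k$ are computed from within-block Hamming distances. For fixed $J$, the program can therefore be solved to any prescribed accuracy in time polynomial in $(n,m,p)$.

For $J=p$ there are exponentially many constraints. The next result, proved in Appendix 5, indicates that the difficulty is intrinsic.

**Proposition 5.** *Let $J=p$, and let $n,m$ be polynomial in $p$. Suppose a polynomial-time estimator has $\sup_{\mathcal M}\bar R\to0$ as $p\to\infty$. Consider independent pairs $(z,y)\in\{0,1\}^p\times\{\pm1\}$ with $z$ uniform. Then a polynomial-time algorithm can decide, with error probability tending to zero, whether $\mathbb E(y\mid z)=0$ or $\mathbb E(y\mid z)=\chi_I(z)/2$ for some unknown nonempty $I$.*

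This is the problem of learning parity with noise, for which no polynomial-time algorithm is known (Blum et al., 2003).

## 5 Discussion

With many binary covariates, the worst-case obstacle to generalizing a trial comes largely from agreement in sign between participation and effect modification. After averaging over recodings, an unrestricted problem with $2^p$ cells has minimax risk of order $p/n$ for $24\log n\le p\le n$. After also averaging within a fixed number of blocks, the dependence on $p$ disappears. Under Assumption 3, the statistic $t(\omega)$ converts a balance check into an error bound.

There are several limitations. First, the guarantees are averages over outcome laws, and Proposition 4(c) shows that they cannot hold for every law. Symmetry is a substantive assumption. Terms expected to act in a common direction on participation and benefit, such as disease severity, should be included in $v$, in which case Propositions 1 and 2 apply. Second, ignorable participation is still required. Third, for $J<24\log n$ our bounds on $R^*$ can differ by a logarithmic factor, and the lower bounds concern binary covariates only. Finally, our proof gives no useful rate for $\gamma_n$, and the interval in Proposition 1 is conservative. We have not evaluated the weights numerically.

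## Appendix 1: Covering Numbers and a Maximal Inequality

Write $K(z,z')=\langle\phi_K(z),\phi_K(z')\rangle$, where $\phi_K$ takes values in the unit ball of a separable Hilbert space. Then $\|\nu\|_K=\|\nu\phi_K\|$. By continuity, suprema over real $k_j$ can be restricted to rational values, so they are measurable.

We use three published facts. Below, $\varepsilon_i$ are independent uniform signs.

**(F1)** Under any probability measure, a class of sets of VC dimension $J$ has a $\delta$-net, for the probability of the symmetric difference, of size at most $e(J+1)(2e/\delta)^J$ when $0<\delta\le1$ (Haussler, 1995).

**(F2)** If a family of symmetric arrays $(a_{ij})_{i\ne j}$ has Euclidean norms at most $R$ and Euclidean covering numbers $N(u)$, then
$$\mathbb E\sup\Big|\sum_{i\ne j}\varepsilon_i\varepsilon_ja_{ij}\Big|\le C\int_0^R\log\{2N(u)\}\,du$$
(de la Peña and Giné, 1999, Section 5.1).

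**(F3)** For a countable, uniformly bounded class of symmetric functions with $\int h(z,z')\,dP(z')=0$,
$$\mathbb E\sup_h\Big|\sum_{i\ne j}h(Z_i,Z_j)\Big|\le C\,\mathbb E\sup_h\Big|\sum_{i\ne j}\varepsilon_i\varepsilon_jh(Z_i,Z_j)\Big|$$
(de la Peña and Giné, 1999, Section 3.5).

**Lemma 1.** *For every probability measure $\mu$ on pairs $(z,z')$ and $0<u\le1$, the family $\mathcal K$ has a $u$-net in $L^2(\mu)$ of size at most $(100/u)^{2J}$.*

*Proof.* Consider a binary block of size $q$ in which $z$ and $z'$ differ on a set $D$ of size $d$. Its factor in (2.1) is the normalized Krawtchouk polynomial
$$\kappa_k^q(d)=\mathbb E(-1)^{|I\cap D|},$$
where $I$ is a uniform $k$-subset of the block. Exchanging or complementing the two sets gives
$$\kappa_k^q(d)=\kappa_d^q(k),\qquad\kappa^q_{q-k}(d)=(-1)^d\kappa^q_k(d),\qquad\kappa^q_k(q-d)=(-1)^k\kappa^q_k(d). \tag{A.1}$$

*Step 1: one block.* Let $k,l,d\le q/2$ and $x=d/(16q)$. We claim that
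$$|\kappa_k^q(d)|\le e^{-kx},\qquad|\kappa_k^q(d)-\kappa_l^q(d)|\le35\,|e^{-kx}-e^{-lx}|. \tag{A.2}$$

A bound of the first form is due to Harrow et al. (2014); we include a short proof. By (A.1) we may assume $1\le k\le d$. Generate $I$ by drawing $k$ disjoint pairs at random and choosing one member of each by a fair coin. If some pair has exactly one member in $D$, the conditional mean of $(-1)^{|I\cap D|}$ is zero.

Before each of the first $\lceil k/4\rceil$ draws, fewer than $d/2$ elements have been removed. At least $d/2$ therefore remain in $D$, and at least $q/4$ remain outside it. Each of these pairs is split by $D$ with conditional probability at least $d/(4q)$. Hence $|\kappa_k^q(d)|\le\{1-d/(4q)\}^{k/4}\le e^{-kx}$.

For the second bound, the case $d=0$ is trivial. For $d\ge1$, adding a random element to $I$ changes the sign exactly when that element lies in $D$, so
$$\kappa_k^q(d)-\kappa_{k+1}^q(d)=\frac{2d}{q}\,\kappa_k^{q-1}(d-1).$$
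Let $k+1\le q/2$. The first bound applies to the right side, and $k(d-1)/(q-1)\ge(k+1)d/q-1$. The difference is therefore at most
$$32e^{1/16}\,x\,e^{-(k+1)x}\le35\,\{e^{-kx}-e^{-(k+1)x}\}$$
in absolute value. Summing over $k$ proves (A.2). A continuous block satisfies the same two inequalities with $x=\|z_{(j)}-z'_{(j)}\|^2$.

*Step 2: products.* For each binary block, record whether $k_j>p_j/2$ and the parity of $\min(k_j,p_j-k_j)$. This divides the types into at most $4^J$ classes. Within a class, (A.1) lets us replace $k_j$ by $\min(k_j,p_j-k_j)$ and $d_j$ by $\min(d_j,p_j-d_j)$. The kernel changes by a sign that depends on $(z,z')$ but is common to the class.

Use these reduced indices, and let $x=(x_1,\dots,x_J)$ be the resulting function of $(z,z')$. If $k\le l$ coordinatewise, changing one factor at a time and applying (A.2) gives
$$|K_k-K_l|\le35\sum_j\Big(\prod_{i<j}e^{-l_ix_i}\Big)(e^{-k_jx_j}-e^{-l_jx_j})\Big(\prod_{i>j}e^{-k_ix_i}\Big)=35(e^{-k\cdot x}-e^{-l\cdot x}).$$
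For general $k,l$ in the class, pass through their coordinatewise maximum $k\vee l$:
$$|K_k-K_l|\le35\{e^{-k\cdot x}+e^{-l\cdot x}-2e^{-(k\vee l)\cdot x}\}. \tag{A.3}$$

Given $(z,z')$, let $\xi_1,\dots,\xi_J$ be independent exponential variables with rates $x_j$, where rate zero means $\xi_j=\infty$. The expression in braces in (A.3) is the probability that $\xi\in O_k\triangle O_l$, where $O_k=\prod_j[k_j,\infty]$. Let $\mu'$ be the law of $\xi$ when $(z,z')\sim\mu$. Since $|K_k-K_l|\le2$,
$$\|K_k-K_l\|_{L^2(\mu)}^2\le70\,\mu'(O_k\triangle O_l).$$
Orthants have VC dimension $J$. Applying (F1) in each class and adding $K_v$ gives a net of size at most
$$1+4^Je(J+1)(140e/u^2)^J\le(100/u)^{2J}.\qquad\square$$

**Lemma 2.** *For every $f\in L^2(P)$,*
$$\mathbb E\sup_{K\in\mathcal K}n\|(P_n-P)(f\phi_K)\|^2\le CJ\,Pf^2 .$$

*Proof.* By symmetrization, the left side is at most $4\,\mathbb E\sup_K\sum_{i,j}\varepsilon_i\varepsilon_ja^K_{ij}$, where
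$$a^K_{ij}=f(Z_i)f(Z_j)K(Z_i,Z_j)/n .$$
Condition on the $Z_i$, and assume $P_nf^2>0$, since otherwise the sum vanishes. The diagonal terms total at most $P_nf^2$.

Let $\mu$ give $(Z_i,Z_j)$ mass proportional to $f(Z_i)^2f(Z_j)^2$. The arrays have Euclidean norms at most $P_nf^2$, and their distances are at most $P_nf^2\,\|K-K'\|_{L^2(\mu)}$. By (F2) and Lemma 1, the expected supremum of the off-diagonal sum is at most
$$C\,P_nf^2\int_0^1\{\log2+2J\log(100/u)\}\,du\le CJ\,P_nf^2 .$$
Taking expectations completes the proof. $\square$

## Appendix 2: Proofs of Propositions 1 and 2

We have
$$\widehat\Delta_\omega-Q_m\tau=\frac1n\sum_i\omega_i\{U_i-\tau(Z_i)\}+\nu_\omega\tau .$$
Given the covariates and $M$, the summands in the first term are independent and centered. Since $M$ is independent of the covariates, (2.2) bounds the conditional second moment by
$$\frac{\sigma^2}{n^2}\sum_i\omega_i^2+\int\|\nu_\omega\|_K^2\,ds(K).$$
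The definition of $t(\omega)$ now gives (3.3). Also, $\mathbb E\tau(z)^2\le s(\mathcal K)\le B$ for every $z$, so
$$\mathbb E(Q_m\tau-Q\tau)^2\le B/m. \tag{A.4}$$
Applying Markov's inequality at level $\alpha/2$ to each of (3.3) and (A.4) proves Proposition 1.

For Proposition 2, compare $\widehat\omega$ with the weights $\rho(Z_i)$. Because $P(\rho\phi_K)=Q\phi_K$,
$$t(\widehat\omega)\le P_n\rho^2+1+2n\sup_K\|(P_n-P)(\rho\phi_K)\|^2+2n\sup_K\|Q_m-Q\|_K^2 .$$
Apply Lemma 2 to the trial with $f=\rho$ and to the cohort with $f=1$. Since $m\ge n$ and $P\rho^2\ge1$, we obtain $\mathbb Et(\widehat\omega)\le CJP\rho^2$. The risk bound follows from (3.3) and (A.4). $\square$

## Appendix 3: Proof of Proposition 3

Fix $0<\eta<1$. All $O(\cdot)$ and $o(\cdot)$ terms below depend only on $\eta,J,\Lambda$ and $(m_n)$. Put $F_K=\rho\phi_K$, so that $\|F_K\|\le\Lambda$ and $PF_K=Q\phi_K$.

For a finite partition of the covariate space into strata $A$, let $\Pi$ denote conditional expectation under $P$ given the stratum, and let $F_{K,A}$ be the value of $\Pi F_K$ on $A$. Define
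$$\psi_K=F_K-\Pi F_K,\qquad h_K(z,z')=\langle\psi_K(z),\psi_K(z')\rangle .$$
Thus $h_K$ is obtained by applying $\mathrm{Id}-\Pi$ in each argument of $H_K(z,z')=\rho(z)\rho(z')K(z,z')$.

**Step 1: choice of strata.** We show that there is a partition, with all stratum probabilities at least some $\delta_0(\eta,J,\Lambda)>0$, such that
$$\sup_K\|h_K\|_{L^2(P\otimes P)}\le\eta. \tag{A.5}$$
The argument follows the spectral approach to weak regularity (Frieze and Kannan, 1999).

Let $\delta=\eta^2/(16\Lambda^4)$, and take a $\delta$-net of $\mathcal K$ in $L^2(P\otimes P)$ from Lemma 1. For $K$ in the net, $H_K$ defines a positive operator on $L^2(P)$ with trace at most $\Lambda^2$. It has at most $\Lambda^2/\delta$ eigenvalues $\lambda\ge\delta$. The corresponding normalized eigenfunctions satisfy $|f|\le\Lambda^2/\delta$, by the eigenvalue equation. The other eigenvalues contribute a kernel of $L^2(P\otimes P)$ norm at most $\Lambda\sqrt\delta$.

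Partition the space so that each retained eigenfunction, for each member of the net, varies by at most $\delta$ within strata. This requires at most some number $L_0(\eta,J,\Lambda)$ of strata. Merge those with probability below $\delta_0=\delta^4/(4\Lambda^4L_0)$ into the most probable stratum.

Outside the small strata that were merged, each retained $f$ is within $\delta$ of a function that is constant on the new strata. On the small strata the difference is at most $2\Lambda^2/\delta$. Therefore
$$\|f-\Pi f\|_{L^2(P)}^2\le\delta^2+L_0\delta_0\cdot4\Lambda^4/\delta^2=2\delta^2 .$$
Applying $\mathrm{Id}-\Pi$ in each argument is a contraction of $L^2(P\otimes P)$. Adding the net error, the small eigenvalues and the large eigenvalues gives, for every $K$,
$$\|h_K\|_{L^2(P\otimes P)}\le\Lambda^2\delta+\Lambda\sqrt\delta+2\Lambda^2\delta^2\le4\Lambda^2\sqrt\delta=\eta .$$

**Step 2: the residual imbalance.** Let $D_n=\sup_K\sum_A\|P_n(1_A\psi_K)\|$. We have
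$$P_n(1_A\psi_K)=(P_n-P)(1_A\rho\phi_K)-\{P_n(A)-P(A)\}F_{K,A},$$
so Lemma 2 gives $\mathbb ED_n^2=O(1/n)$. Now decompose
$$n\|P_n\psi_K\|^2=P_n\|\psi_K\|^2+\frac1n\sum_{i\ne j}h_K(Z_i,Z_j). \tag{A.6}$$

The first term equals
$$P_n\|F_K\|^2-\sum_AP_n(A)\|F_{K,A}\|^2-2\sum_A\langle P_n(1_A\psi_K),F_{K,A}\rangle .$$
By Jensen's inequality, $\sum_AP(A)\|F_{K,A}\|^2\ge\|Q\|_K^2$. Hence, for all $K$,
$$P_n\|\psi_K\|^2+\|Q\|_K^2\le P\rho^2+|(P_n-P)\rho^2|+\Lambda^2\sum_A|P_n(A)-P(A)|+2\Lambda D_n . \tag{A.7}$$
The last three terms have expectation $O(n^{-1/2})$.

For the second term of (A.6), note that $|h_K|\le4\Lambda^2$, and that $h_K$ integrates to zero in each argument because $P\psi_K=0$. Also, $h_K$ is a signed sum of the images of $H_K$ under four Markov operators. Given a probability measure $\mu$ on pairs, let $\mu'$ be the average of its four corresponding images. Jensen's inequality gives
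$$\|h_K-h_{K'}\|_{L^2(\mu)}\le4\Lambda^2\|K-K'\|_{L^2(\mu')}.$$
By Lemma 1, the class $\{h_K\}$ has covering numbers at most $(400\Lambda^2/u)^{2J}$, for $u\le4\Lambda^2$, under every $\mu$.

Let
$$V_n^2=\sup_K\frac1{n(n-1)}\sum_{i\ne j}h_K(Z_i,Z_j)^2 .$$
Each of these U-statistics is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. The class $\{h_K^2\}$ is uniformly bounded and has polynomial covering numbers. Jensen's inequality, symmetrization, Dudley's entropy bound and (A.5) therefore give $\mathbb EV_n^2\le\eta^2+O(n^{-1/2})$.

By (F3), (F2) and concavity of the integral in its upper limit,
$$\mathbb E\sup_K\Big|\frac1n\sum_{i\ne j}h_K(Z_i,Z_j)\Big|\le CJ\,\mathbb E\int_0^{V_n}\log\frac{800\Lambda^2}{u}\,du\le\beta(\eta)+o(1),$$
where $\beta(\eta)=CJ\eta\log(800e\Lambda^2/\eta)$. Combining this with (A.6) and (A.7),
$$\sup_K\{n\|P_n\psi_K\|^2+\|Q\|_K^2\}\le P\rho^2+E_n,\qquad E_n\ge0,\quad\mathbb EE_n\le\beta(\eta)+o(1). \tag{A.8}$$

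**Step 3: post-stratification.** Let $\mathcal E$ be the event that $|P(A)/P_n(A)-1|\le n^{-1/4}$ for every stratum. Since $P(A)\ge\delta_0$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)=o(1/n)$. As $t(\widehat\omega)\le t(0)\le n+1$, the event $\mathcal E^c$ contributes $o(1)$ to $\mathbb Et(\widehat\omega)$.

On $\mathcal E$, define $\omega_i^\circ=\rho(Z_i)P(A)/P_n(A)$ for $Z_i\in A$. Then
$$\frac1n\sum_i(\omega_i^\circ)^2\le P\rho^2+|(P_n-P)\rho^2|+O(n^{-1/4}).$$
Because $\sum_AP(A)F_{K,A}=Q\phi_K$,
$$\frac1n\sum_i\omega_i^\circ\phi_K(Z_i)-Q\phi_K=\sum_A\frac{P(A)}{P_n(A)}P_n(1_A\psi_K).$$
Put $D_m'=\sup_K\|Q_m-Q\|_K$. It follows that
$$\|\nu_{\omega^\circ}\|_K\le\|P_n\psi_K\|+n^{-1/4}D_n+D'_m,\qquad\|Q_m\|_K^2\le\|Q\|_K^2+2D'_m .$$
By Lemma 2, $n\,\mathbb E(n^{-1/4}D_n+D_m')^2=O(n^{-1/2}+n/m)=o(1)$.

Using (A.8), the Cauchy–Schwarz inequality and $t(\widehat\omega)\le t(\omega^\circ)$, we conclude that
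$$\mathbb Et(\widehat\omega)\le P\rho^2+\beta(\eta)+o(1).$$
This bound is uniform in $p$, the block sizes, $P$ and $Q$. Since $\beta(\eta)\to0$ as $\eta\to0$, the first assertion follows.

**Step 4: comparison of risks.** Given $M$, the estimator $\widetilde\Delta$ is an unbiased mean of independent terms. When Assumption 3 holds exactly, $\mathbb E(U^2\mid Z)=B$ because $K_k(z,z)=1$. Polarization and Fubini's theorem give $\mathbb E\Delta^2=\int\|Q\|_K^2\,ds(K)$. Thus
$$\mathbb E(\widetilde\Delta-\Delta)^2=\frac1n\Big\{B\,P\rho^2-\int\|Q\|_K^2\,ds(K)\Big\}\le\frac{B\Lambda}{n}.$$
Since $\mathbb E\|Q_m\|_K^2\ge\|Q\|_K^2$, inequality (3.3) yields
$$\mathbb E(\widehat\Delta-Q_m\tau)^2\le\mathbb E(\widetilde\Delta-\Delta)^2+B\gamma_n/n .$$
By (A.4), replacing $Q_m\tau$ with $\Delta$ adds at most $2B\{(\Lambda+\gamma_n)/(nm)\}^{1/2}+B/m$, which is $o(B/n)$. Enlarging $\gamma_n$ completes the proof. $\square$

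## Appendix 4: Proof of Proposition 4

Part (a) follows from Section 3.1 and Proposition 2, using the estimator zero when $J>n$.

For the lower bounds, let $Q$ be uniform and known, so that the cohort carries no information. Take $Y^0=0$ and $Y^1\in\{\pm1\}$ with mean $\tau(Z)$. We reveal $Y^1$ for every participant, which can only reduce the minimax risk. The bound $c/n$ follows from the usual two-point argument with $P=Q$ and the constant effects $\tau=\pm1/(4\sqrt n)$, which are invariant under $G$.

Now let $J\ge24\log n$. If $J>n$ we use only $n$ of the blocks, so we may assume $24\log n\le J\le n$. All $o(1)$ terms below are uniform over this range.

**Step 1: the prior.** Put $a^2=J/(216n)$ and $L=\lfloor a^{-2}\rfloor$. For $u\in\{\pm1\}^L$, define
$$\Phi(u)=\frac1{12}\,\mathrm{Im}\prod_{l=1}^L(1+\mathrm i\,au_l),$$
a multiple of the classical imaginary Riesz product. The product has modulus at most $e^{1/2}<2$. Hence $|\Phi|\le1/6$, and changing one coordinate changes $\Phi$ by at most $a/3$. Also, $\Phi$ has mean zero for uniform $u$.

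Independently draw

- $I_1,\dots,I_L$ uniformly from the $2^J$ unions of blocks;
- $\zeta$ uniformly from $\{\pm1\}^L$;
- $\theta$ uniformly from $[-1/2,1/2]$.

Write $\chi(z)=(\chi_{I_1}(z),\dots,\chi_{I_L}(z))$. With products of sign vectors taken coordinatewise, set
$$\pi(z)=\tfrac12+\Phi(\chi(z)),\qquad dP=\frac{\pi}{Q\pi}\,dQ,\qquad\tau(z)=\theta+\Phi(\zeta\chi(z)).$$
Then $1/3\le\pi\le2/3$, $\rho\le2$ and $|\tau|\le2/3$.

For $g\in G$ and a union of blocks $I$, we have $\chi_I\circ g=\pm\chi_I$. Replacing $M$ by $M_g$ therefore only changes signs in $\zeta$, which preserves the prior. Consequently, the Bayes risk under this prior is a lower bound for $R^*$.

**Step 2: an enlarged experiment.** Draw $6n$ independent covariate vectors from $Q$, and accept each with probability $\pi(Z)$. Record $(Z,o)$, where $o=0$ if the draw is rejected and $o=Y^1$ if it is accepted. By Hoeffding's inequality, at least $n$ draws are accepted with probability at least $1-e^{-n/3}$. Given this event, the first $n$ accepted draws have the law of the trial sample. It suffices to bound the probability of a large error in this experiment, at a cost of $e^{-n/3}$.

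The conditional probability of $o$ given $Z=z$ is $\Gamma(o;\chi(z))$, where
$$\Gamma(0;u)=\tfrac12-\Phi(u),\qquad\Gamma(\pm1;u)=\tfrac12\{\tfrac12+\Phi(u)\}\big[1\pm\{\theta+\Phi(\zeta u)\}\big].$$
We have $\Gamma\ge1/18$. Changing one coordinate of $u$ changes $\Gamma$ by at most $(a/3)(5/6+1/3)<2a/5$.

**Step 3: replacing interactions by noise.** For $0\le l\le L$, let $\Gamma_l(z,o)$ be the average of $\Gamma(o;u)$ over uniform $u_1,\dots,u_l$, with $u_j=\chi_{I_j}(z)$ for $j>l$. Experiment $l$ consists of $6n$ independent observations with $Z\sim Q$ and conditional probabilities $\Gamma_l$. Experiment 0 is the experiment of Step 2.

Condition on $\theta,\zeta,I_{l+1},\dots,I_L$. Then
$$\Gamma_{l-1}(z,o)=\Gamma_l(z,o)+\chi_{I_l}(z)\,b_l(z,o),$$
where $\Gamma_l$ and $b_l$ do not depend on $I_l$, $|b_l|\le a/5$, and $\sum_ob_l(z,o)=0$. Define
$$W(z)=\sum_ob_l(z,o)^2/\Gamma_l(z,o)\le3a^2 .$$

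The chi-squared divergence of experiment $l-1$, mixed over $I_l$, from experiment $l$ is
$$\mathbb E\{1+Q(\chi_I\chi_{I'}W)\}^{6n}-1,$$
where $I,I'$ are independent copies of $I_l$. The product $\chi_I\chi_{I'}$ is uniformly distributed over $2^J$ functions that are orthonormal in $L^2(Q)$. Bessel's inequality gives $\mathbb E|Q(\chi_I\chi_{I'}W)|\le3a^22^{-J/2}$. Since $|(1+x)^{6n}-1|\le6n|x|e^{6n|x|}$, the divergence is at most
$$18na^2e^{18na^2}2^{-J/2}\le e^{36na^2}2^{-J/2}=e^{J/6}2^{-J/2}\le e^{-J/6}.$$

Summing over $l$, the joint laws of $(\theta,\zeta,\text{data})$ in experiments 0 and $L$ have total variation distance at most
$$Le^{-J/12}\le216/n=o(1). \tag{A.9}$$

The same telescoping applies to $\Delta-\theta=Q\{\Phi(\zeta\chi)\}$. It expresses this quantity as $\sum_lQ(\chi_{I_l}b'_l)$, where $|b_l'|\le a/6$ and $b'_l$ does not depend on $I_l$. By Bessel's inequality,
$$\mathbb E|\Delta-\theta|\le La\,2^{-J/2}/6=o(a). \tag{A.10}$$

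**Step 4: the last experiment.** For uniform $u$, define $\Psi(\zeta)=2\,\mathbb E_u\{\Phi(u)\Phi(\zeta u)\}$. Expanding the products gives
$$\Psi(\zeta)=\frac1{72}\sum_{|T|\text{ odd}}a^{2|T|}\prod_{l\in T}\zeta_l=\frac{(1-a^4)^{L/2}}{72}\sinh\Big\{\operatorname{artanh}(a^2)\sum_l\zeta_l\Big\},$$
where $T$ ranges over subsets of $\{1,\dots,L\}$. Thus $\Psi$ is odd, and
$$\frac{a^2}{144}\Big|\sum_l\zeta_l\Big|\le|\Psi(\zeta)|\le\frac1{18}. \tag{A.11}$$
By the Paley–Zygmund inequality, $(\sum_l\zeta_l)^2\ge L/2\ge1/(4a^2)$ with probability at least $1/12$. On that event $|\Psi|\ge a/288$. By symmetry,
$$\mathbb P\{|y+\Psi(\zeta)|\ge a/288\}\ge1/24\qquad\text{for every real }y. \tag{A.12}$$

In experiment $L$, the variable $o$ is independent of $Z$, with
$$\mathbb P(o=0)=\tfrac12,\qquad\mathbb P(o=\pm1)=\tfrac14(1\pm\vartheta),\qquad\vartheta=\theta+\Psi(\zeta).$$
The data therefore depend on $(\theta,\zeta)$ only through $\vartheta$. The event $|\vartheta|\le4/9$ has probability $8/9$, and on it the joint density of $(\vartheta,\zeta)$ is constant. Given such a value of $\vartheta$ and the data, $\zeta$ retains its prior distribution.

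For any estimator, $\check\Delta-\theta=(\check\Delta-\vartheta)+\Psi(\zeta)$. By (A.12), $|\check\Delta-\theta|\ge a/288$ with probability at least $1/27$ in experiment $L$. Combining (A.9), (A.10) and Step 2, every estimator in the original problem satisfies
$$\mathbb P\{|\check\Delta-\Delta|\ge a/576\}\ge1/27-o(1).$$
Its Bayes risk is at least a constant multiple of $a^2=J/(216n)$, which proves (b).

For (c), use $\min(p,n)$ single covariates as the blocks, and let $\zeta=\pm(1,\dots,1)$ with equal probabilities. No invariance is now required, and Steps 2 and 3 are unchanged. By (A.11), $|\Psi(\zeta)|\ge a^2L/144\ge1/288$. The argument of Step 4 then gives an error of at least $1/576$ with probability at least $4/9-o(1)$. $\square$

## Appendix 5: Proof of Proposition 5

Draw one uniform sign $\zeta$. Use $n$ pairs to form a trial with $Z=z$, $Y^1=\zeta y$, $Y^0=0$ and simulated treatment assignments. Form the cohort from the first $m$ further pairs with $y=1$. Polynomially many pairs suffice with probability tending to one. In both cases $P$ is uniform.

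If $\mathbb E(y\mid z)=0$, then $Q=P$, $\Delta=0$, and the outcome law is invariant under $G$. If $\mathbb E(y\mid z)=\chi_I(z)/2$, then $\rho=1+\chi_I/2$, $\tau=\zeta\chi_I/2$ and $\Delta=\zeta/4$. Since $I$ is nonempty, averaging over $\zeta$ is the same as averaging over $G$.

In either case the mean squared error is at most $\sup_{\mathcal M}\bar R$. The test that compares $|\check\Delta|$ with $1/8$ therefore errs with probability at most $64\sup_{\mathcal M}\bar R+o(1)$, which tends to zero. $\square$

## References

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B*, 80, 597–623.

Ben-Michael, E., Feller, A., Hirshberg, D. A., and Zubizarreta, J. R. (2021). The balancing act in causal inference. arXiv:2110.14831.

Besserve, M., Shajarisales, N., Schölkopf, B., and Janzing, D. (2018). Group invariance principles for causal generative models. *Proceedings of AISTATS*. arXiv:1705.02212.

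Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50, 506–519.

de la Peña, V. H., and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Frieze, A., and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19, 175–220.

Harrow, A. W., Kolla, A., and Schulman, L. J. (2014). Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. *Theory of Computing*, 10, 55–75.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Hirshberg, D. A., Maleki, A., and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A., and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49, 3206–3227.

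Janzing, D., and Schölkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. *Journal of Causal Inference*, 6(1).

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62), 1–54.

Li, F., Buchanan, A. L., and Cole, S. R. (2022). Generalizing trial evidence to target populations in non-nested designs: Applications to AIDS clinical trials. *Journal of the Royal Statistical Society, Series C*, 71, 669–697. arXiv:2103.04907.

Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science*, 29, 619–639.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

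Rosenbaum, P. R. (1987). Model-based direct adjustment. *Journal of the American Statistical Association*, 82, 387–394.

Sriperumbudur, B. K., Fukumizu, K., Gretton, A., Lanckriet, G. R. G., and Schölkopf, B. (2009). Kernel choice and classifiability for RKHS embeddings of probability distributions. *Advances in Neural Information Processing Systems*, 22.

Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Ying, Y., and Campbell, C. (2010). Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, 22, 2858–2886.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110, 910–922.
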